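\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,semicolon]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\hV}{\widehat V}

\title{Conformal Policy Selection Without Oracle $p$-Values:\\ A Counting Proof of FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Policy Selection \citep{cao2026} chooses the individuals who will receive a new policy and controls the false discovery rate (FDR) among them in finite samples. The existing proof replaces the computed $p$-values by oracle ones, shows that a Benjamini--Hochberg rejection set survives the replacement, and establishes super-uniformity and independence conditionally on an unordered sample. We replace these steps by one deterministic inequality, proved by looking at the largest score that could be falsely selected. Taking its expectation and applying the standard bound for the pruning step gives the theorem. The proof allows random thresholds, zero or unbounded weights, and discrete scores. One kind of tie must be either absent or counted, and we show that the theorem is false otherwise. We also give short proofs of the two asymptotic guarantees.
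\end{abstract}

\noindent\textbf{Keywords:} FDR Control; Conformal Selection; Covariate Shift; Policy Evaluation

\section{Introduction}

A treatment policy that does well on average can still do badly for some of the people it is applied to. \citet{cao2026} therefore propose to deploy a policy only on a selected set of units. Their main theorem says that the expected fraction of selected units whose outcome fails to exceed a threshold is at most a chosen level $q$, even though the calibration data were collected under a different policy.

The change of policy is what makes this delicate. It forces the conformal $p$-values to be weighted, and the Benjamini--Hochberg (BH) procedure \citep{bh1995} can exceed its level on such $p$-values \citep{lim2026}. Following \citet{jin2023weighted}, the method instead runs a separate BH procedure for each unit, to set that unit's cutoff, and then prunes the units that pass. Its analysis adds a second layer of unobservable $p$-values and BH procedures on top of the first.

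\paragraph{Our contribution.}
We prove the theorem without that second layer. Pool one test unit with the $n$ calibration points, and let each pooled point take the test role in turn. Among the points that could falsely pass, consider the one with the largest score, and let $K$ be its BH count. Then
\begin{itemize}[noitemsep]
\item these points together carry at most a fraction $qK/m$ of the weight, where $m$ is the number of test units; and
\item each of them has BH count at least $K$, and so costs at most $1/K$.
\end{itemize}
The product is $q/m$, which is the test unit's share of the FDR budget. The complete proof, in Appendices~\ref{app:notation}--\ref{app:main}, uses no result from conformal inference or multiple testing.

\section{Related Work}

\subsection{Conformal Inference and Selection}

FDR control with conformal $p$-values was developed by \citet{bates2023} for outlier detection and by \citet{jin2023selection} for selection. The closest earlier work is \citet[Theorem~3.1]{jin2023weighted}. Conformal Policy Selection is their procedure with homogeneous pruning, applied to covariate-treatment pairs, and \citet{cao2026} follow their proof. After bounding the effect of pruning, that proof
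\begin{enumerate}[label=(\alph*),noitemsep]
\item introduces oracle versions of the $p$-value and of the auxiliary $p$-values, and shows that the oracle and computed BH rejection sets coincide when a null unit passes;
\item finds the law of the test point given the unordered pooled sample \citep{tibshirani2019};
\item deduces that the oracle $p$-value is conditionally super-uniform; and
\item shows that it is conditionally independent of the oracle rejection set.
\end{enumerate}
Here Lemma~\ref{lem:count} and one change of measure replace (a)--(d). Inequality~\eqref{eq:compare} in that lemma is a one-sided relative of the case analysis behind (a). Letting the test role range over the pooled sample is familiar in the unweighted case; see \citet{choi2026} for a recent instance with ties.

A second route goes through e-values \citep{wang2022}, a connection already noted by \citet{jin2023weighted}. \citet{lee2024} and \citet{bai2026} build weighted conformal e-values from data-dependent cutoffs, the latter by taking a worst case over an unobserved risk, much as we do over a threshold. To reach the present theorem that way, one proves that the e-values are valid, compares them with the output of the algorithm (as Lee and Ren do for outlier detection), and applies the randomized e-BH theorem of \citet{xu2023}. Our argument needs no intermediate statistic and hence no such comparison.

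\subsection{Importance Sampling and Pruning}

Two of our ingredients are borrowed. The first is the device of proving a deterministic inequality for a pooled sample and integrating it after a change of measure. \citet{harrison2012} used it for a single importance-weighted $p$-value, and for $m=1$ Lemma~\ref{lem:count} is essentially his inequality. What we add is that one extremal point controls both the total weight and the data-dependent BH counts. The second is the treatment of pruning, a step that goes back to \citet{fithian2022}. Lemma~\ref{lem:prune} is an instance of \citet[Lemma~3.2]{blanchard2008} and also appears in the proofs of \citet{jin2023weighted} and \citet{cao2026}. We include its short proof and claim no novelty for it.

\section{Preliminaries: Problem Setup}

An observation $Z=(X,T,Y)$ consists of covariates, a treatment and a real outcome. It has law $P$ under the behavior policy $\pi_0$ and law $Q$ under the target policy $\pi$, where
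\begin{equation}\label{eq:shift}
\frac{\mathrm dQ}{\mathrm dP}(x,t,y)=w(x,t)=\frac{\mathrm dQ_X}{\mathrm dP_X}(x)\,\frac{\pi(t\mid x)}{\pi_0(t\mid x)}.
\end{equation}
The calibration points $Z_1,\dots,Z_n$ are fully observed. For test unit $j\in\{1,\dots,m\}$ we see only $\widetilde Z_{n+j}=(X_{n+j},T_{n+j},c_{n+j})$, where the threshold $c_{n+j}$ may be random. Unit $j$ is \emph{null} if $Y_{n+j}\le c_{n+j}$. A selection set $\cS\subseteq\{1,\dots,m\}$ has
\begin{equation}\label{eq:fdr}
\fdr=\sum_{j=1}^m\fdr_j,\qquad
\fdr_j=\EE\left[\frac{\ind\{j\in\cS,\ j\text{ null}\}}{\max\{1,|\cS|\}}\right].
\end{equation}

\section{Policy Selection with FDR Control}

\subsection{Conformal Policy Selection}

Fix a real-valued score $V(x,t,y)$. Write $V_i=V(Z_i)$ and $w_i=w(X_i,T_i)$ for $i\le n+m$, and $\hV_{n+j}=V(\widetilde Z_{n+j})$. Let $W_j=w_{n+j}+\sum_{i=1}^n w_i$, which is positive almost surely because $Q(w=0)=0$. The procedure computes the $p$-values and auxiliary $p$-values
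\begin{align}
p_j&=\frac1{W_j}\Big(w_{n+j}+\sum_{i=1}^n w_i\ind\{V_i<\hV_{n+j}\}\Big),\label{eq:p}\\
p_\ell^{(j)}&=\frac1{W_j}\Big(w_{n+j}\ind\{\hV_{n+j}<\hV_{n+\ell}\}+\sum_{i=1}^n w_i\ind\{V_i<\hV_{n+\ell}\}\Big),\quad \ell\ne j.\label{eq:aux}
\end{align}
The number of BH rejections among the values \eqref{eq:aux} and one zero is
\begin{equation}\label{eq:K}
K_j=\max\big\{k\in\{1,\dots,m\}:\ \#\{\ell\ne j: p_\ell^{(j)}\le qk/m\}\ge k-1\big\}.
\end{equation}
We say that unit $j$ \emph{passes} if $p_j\le qK_j/m$. With an independent $u\sim\mathrm{Uniform}(0,1)$, the output is
\begin{equation}\label{eq:S}
\cS=\{j\text{ passing}: uK_j\le r^*\},\qquad
r^*=\max\big\{r\in\{0,\dots,m\}:\#\{j\text{ passing}: uK_j\le r\}\ge r\big\}.
\end{equation}

\paragraph{Ties.}
Theorem~1 of \citet{cao2026} is stated with no provision for ties, and it needs one. Take $P=Q$, $m=1$, $Y\equiv0$, $c_{n+1}=0$, $V(x,t,y)=y$ and $n+1\ge1/q$. All of its hypotheses hold. Yet $p_1=1/(n+1)\le q$, so a null unit is always selected and $\fdr=1$. We therefore use the following convention.
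\begin{enumerate}
\item[(T)] Either \eqref{eq:p} is computed with $\le$ in place of $<$, or almost surely there is no null unit $j$ and calibration point $i$ with $w_i>0$ and $V_i=V_{n+j}=\hV_{n+j}$.
\end{enumerate}
The second alternative asks less than the original proof does. Lemma~1(ii) of \citet{cao2026} equates the test weight with the total weight at the test score, which already excludes $V_i=V_{n+j}$ when $w_i>0$. The first alternative places no restriction on the distributions.

\subsection{Non-asymptotic FDR Guarantee When the Weight Is Known}

\begin{theorem}[{\citealp[Theorem~1]{cao2026}}]\label{thm:main}
Adopt convention \textup{(T)}, and suppose that
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $Z_1,\dots,Z_n$ are i.i.d.\ from $P$ and $Z_{n+1},\dots,Z_{n+m}$ are i.i.d.\ from $Q$, where \eqref{eq:shift} holds;
\item $V(x,t,y)$ is nondecreasing in $y$;
\item for every $j$, the variables $Z_1,\dots,Z_n,Z_{n+j}$ and $\widetilde Z_{n+\ell}$, $\ell\ne j$, are mutually independent.
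\end{enumerate}
Then the set \eqref{eq:S} has $\fdr\le q$ for every $q\in(0,1)$.
\end{theorem}

\noindent\textit{Discussion.}
We prove that $\fdr_j\le q/m$ for every $j$. The proof takes the worst case over unit $j$'s own threshold, so it needs no assumption on how that threshold depends on the data beyond (iii). If (T) is dropped altogether, the same proof bounds by $q$ the expected proportion of selected units that are null and not involved in a tie of the kind described there. Such ties are thus the only way in which the original statement can fail.

\subsection{Asymptotic Guarantee When the Weight Model Is Misspecified}

\begin{theorem}[{cf.\ \citealp[Theorem~2]{cao2026}}]\label{thm:dr}
Under the conditions of Theorem~\ref{thm:main}, suppose that $Y=f(X,T)+\epsilon$ with $\epsilon$ independent of $(X,T)$, and that $V(x,t,y)=y-f(x,t)$. Run the procedure with any weight function $w^\dagger(x,t)>0$ such that $\EE_P[w^\dagger]<\infty$. Then $\limsup_{n\to\infty}\fdr\le q$ for each fixed $m$.
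\end{theorem}

\noindent\textit{Discussion.}
Together with Theorem~\ref{thm:main}, this is the doubly robust guarantee. Integrability of $w^\dagger$ replaces the two-sided bound assumed in the original statement.

\subsection{Asymptotic Guarantee When the Weight and Score Are Estimated}

\begin{theorem}[{cf.\ \citealp[Theorem~3]{cao2026}}]\label{thm:est}
Run the procedure with a weight function $\hat w_N$ and a score fitted on an independent sample of size $N$. Suppose that the conditions of Theorem~\ref{thm:main} hold given that sample, and that $(1-\delta_N)w\le\hat w_N\le(1+\delta_N)w$, where $\delta_N$ is a function of that sample and $\delta_N\to0$ almost surely. Then $\limsup_{N\to\infty}\fdr\le q$.
\end{theorem}

\noindent\textit{Discussion.}
In the original statement $w$ is an inverse propensity, so $w\ge1$, and the uniform consistency assumed there gives our condition with $\delta_N=\sup|\hat w_N-w|$. The fitted score need not be consistent.

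\section{Discussion}

The finite-sample guarantee comes from a fact about $n+1$ weighted points on a line. The sampling assumptions enter once, in \eqref{eq:average}, where that fact is averaged. This separation is why estimated weights cost only a change of constant in one display. It also shows what the auxiliary $p$-values are for: they count the test unit's weight at its threshold, and this makes computations with different points in the test role comparable.

\clearpage
\appendix

\section{Proofs}

\subsection{Notation}\label{app:notation}

Fix a test unit $j$ and relabel the index $n+j$ as $0$. The \emph{pool} is the set of points $0,1,\dots,n$. Put $W=\sum_{i=0}^n w_i$ and $b_\ell=\hV_{n+\ell}$ for $\ell\ne j$.

The \emph{run} $(i,a)$ is the computation \eqref{eq:p}--\eqref{eq:K} with point $i$ in the role of unit $j$, the number $a$ as its threshold score, and the rest of the pool as calibration data. It produces
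\[
p(i,a)=\frac1W\Big(w_i+\sum_{s\ne i}w_s\ind\{V_s<a\}\Big),\qquad
p_\ell(i,a)=\frac1W\Big(w_i\ind\{a<b_\ell\}+\sum_{s\ne i}w_s\ind\{V_s<b_\ell\}\Big),
\]
where $s$ ranges over the pool, and a BH count $K(i,a)$. (Under the first alternative of (T), read $V_s\le a$ in $p(i,a)$.) The actual computation is the run $(0,\hV_0)$. Call a run \emph{false} if
\begin{equation}\label{eq:false}
a\ge V_i\qquad\text{and}\qquad \frac1W\sum_{s:\,V_s\le V_i}w_s\ \le\ p(i,a)\ \le\ \frac{qK(i,a)}{m}.
\end{equation}
If unit $j$ is null and passes, then almost surely the actual run is false. Indeed, (ii) gives $V_0\le\hV_0$. So a calibration point with $V_s\le V_0$ has either $V_s<\hV_0$ or $V_s=V_0=\hV_0$, and by (T) its weight is counted in $p_j$.

Let $g_i$ be the largest value of $1/K(i,a)$ over the false runs of point $i$, with $g_i=0$ if there are none or if $W=0$. This is a function of the pool and the $b_\ell$ alone. It is measurable, since $a$ matters only through its position among the finitely many $V_s$ and $b_\ell$.

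\subsection{Lemmas}

\begin{lemma}[Counting inequality]\label{lem:count}
For all real scores $V_i$, weights $w_i\ge0$ and numbers $b_\ell$,
\[
\sum_{i=0}^n w_ig_i\le\frac qm\sum_{i=0}^n w_i.
\]
\end{lemma}

\begin{proof}
We may assume that some run is false. Choose a false run $(h,a)$ with $V_h$ as large as possible, and let $K=K(h,a)$. Every point with $g_i>0$ has $V_i\le V_h$, so by \eqref{eq:false} these points have total weight at most $WqK/m$. It remains to show that $g_i\le1/K$ for all $i$.

Let $(i,a')$ be a false run. Since $a'\ge V_i$, the value $p_\ell(i,a')$ counts only points with score below $b_\ell$. All such points are counted by $p_\ell(h,a)$ if $a<b_\ell$, and by $p(h,a)$ otherwise. Hence
\begin{equation}\label{eq:compare}
p_\ell(i,a')\le\max\{p_\ell(h,a),\,p(h,a)\}.
\end{equation}
By \eqref{eq:K} and \eqref{eq:false}, the right side is at most $qK/m$ for at least $K-1$ indices $\ell$. Therefore $K(i,a')\ge K$.
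\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
$\fdr_j\le\EE\big[\ind\{j\text{ is null and passes}\}/K_j\big]$.
\end{lemma}

\begin{proof}
Fix the data, and suppose that $A=\{u\in(0,1):j\in\cS\}$ is nonempty, so that $j$ passes. Let $r=r^*(u_0)$, with $u_0\in A$, be the least value of $r^*$ on $A$. Because $r^*$ is nonincreasing in $u$, every $u\in A$ satisfies $uK_j\le r^*(\max\{u,u_0\})\le r$. Thus $r>0$ and $A$ has length at most $r/K_j$, while $|\cS|\ge r^*\ge r$ on $A$. So $\int_A|\cS|^{-1}\,\mathrm du\le1/K_j$. Multiply by $\ind\{j\text{ null}\}$ and average over the data.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
When unit $j$ is null and passes, the actual run is false, so $1/K_j\le g_0$. By Lemma~\ref{lem:prune}, $\fdr_j\le\EE[g_0]$.

By (i) and (iii), we may hold the $b_\ell$ fixed, and the pool then has law $Q\otimes P^{\otimes n}$. Write $\EE_P$ for expectation when all $n+1$ points are drawn independently from $P$. Exchanging $Z_0$ and $Z_i$ preserves this law and turns $w_0g_0$ into $w_ig_i$. By \eqref{eq:shift} and Lemma~\ref{lem:count},
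\begin{equation}\label{eq:average}
\EE[g_0]=\EE_P[w_0g_0]=\frac1{n+1}\,\EE_P\Big[\sum_{i=0}^n w_ig_i\Big]\le\frac qm\,\EE_P[w_0]=\frac qm.
\end{equation}
Summing over $j$ gives $\fdr\le q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dr}}

\begin{proof}
This is the classical leave-one-out argument. Use $w^\dagger$ as the weight throughout, and let $K^\circ=K(0,-\infty)$. Splitting on whether $a<b_\ell$, as for \eqref{eq:compare}, gives
\[
p_\ell(0,a)\le p_\ell(0,-\infty)\le\max\{p_\ell(0,a),\,p(0,a)\},
\]
so $K_j=K^\circ$ whenever $j$ passes. Since $\mathrm dQ/\mathrm dP$ depends only on $(x,t)$, the residual $V_0$ is independent of $(X_0,T_0)$ and has the same distribution function $\Phi$ as the calibration residuals. By (iii) it is therefore independent of $K^\circ$.

Fix $0<\delta<1-q$, and let $t_k=\min\{t:\Phi(t)\ge qk/m+\delta\}$ for $k=1,\dots,m$, so that $\PP(V_0<t_k)\le qk/m+\delta$. By the law of large numbers,
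\[
G_n(t):=\frac1W\Big(w_0+\sum_{i=1}^nw_i\ind\{V_i\le t\}\Big)\longrightarrow\Phi(t)
\]
in probability for each $t$. Hence the event $B_n$ that $G_n(t_k)\le qk/m$ for some $k$ has probability tending to zero. If $j$ is null and passes, then $G_n(V_0)\le qK^\circ/m$ by \eqref{eq:false}, and outside $B_n$ this forces $V_0<t_{K^\circ}$. Lemma~\ref{lem:prune} and independence give
\[
\fdr_j\le\EE\left[\frac{\ind\{V_0<t_{K^\circ}\}}{K^\circ}\right]+\PP(B_n)\le\frac qm+\delta+\PP(B_n).
\]
Sum over $j$, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

\begin{proof}
Condition on the training sample, suppose that $\delta_N<1$, and define the $g_i$ from $\hat w_N$ and the fitted score. Lemma~\ref{lem:count} holds for any weights, so \eqref{eq:average} becomes
\[
\EE[g_0]=\EE_P[w(X_0,T_0)\,g_0]\le\frac{\EE_P[\hat w_N(X_0,T_0)\,g_0]}{1-\delta_N}
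\le\frac qm\cdot\frac{\EE_P[\hat w_N]}{1-\delta_N}\le\frac qm\cdot\frac{1+\delta_N}{1-\delta_N}.
\]
The conditional FDR thus has limit superior at most $q$ almost surely. It never exceeds $1$, so the reverse Fatou lemma completes the proof.
\end{proof}

\end{document}
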